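# Exactly when updating yields a belief function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fagin and Halpern proved that the lower envelope of the conditional probabilities obtained from a belief function is again a belief function. Sundberg and Wagner proved the same for *k-monotone capacities*. In both results the evidence is an event. We allow the evidence to be described by any set of likelihood functions, on any measurable space. We show that updating preserves every order of monotonicity if the set is *rectangular*, a condition satisfied by every single likelihood and every interval of likelihoods. We then prove a converse. If the observation is certain to occur in at least two states, then rectangular sets are the only ones that preserve belief functions, or $k$-monotonicity for any given $k\ge 3$. For $k=2$ the converse requires three such states. Both numbers are optimal.

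## 1 Introduction

What kinds of evidence can an agent take into account and still hold a belief function? A belief function $Bel$ is the lower envelope of a family of probability functions. On learning that an event $B$ has occurred, the agent can condition each member of the family on $B$ and form the new lower envelope $Bel(\cdot|B)$. Most lower envelopes are not belief functions. The main theorem of Fagin and Halpern [FH91], proved also by Jaffray [Jaf92], says that this one is. Sundberg and Wagner [SW92] showed, more generally, that conditioning on an event preserves $k$-monotonicity for each $k$. The case $k=2$ goes back to Walley [Wal81].

Evidence often does not come as a subset of the state space. A test result or a witness's report has some probability in each state, its *likelihood*, and this may be only partly known. The evidence is then described by a set $\Lambda$ of likelihood functions. The natural update is the lower envelope $Bel(\cdot|\Lambda)$ of all the resulting Bayesian posteriors. Formulas for it are known for a single likelihood [Was90, WK90, CPV14] and for upper and lower likelihoods [CSHL23]. The last of these papers also states that 2-monotonicity is preserved, drawing on [Wal81, WK90]. But a 2-monotone capacity need not have a nonnegative mass function, so this does not tell the agent that the result is a belief function.

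We prove that it is one, and that every order of monotonicity is preserved, whenever $\Lambda$ is *rectangular*. Roughly, this means that the likelihood in one state places no constraint on the likelihood in another. We also show that the theorem can be extended no further. Once there are two states in which the observation is certain to occur, *every* nonrectangular $\Lambda$ turns some belief function into a lower envelope that is not a belief function.

In Section 2 we define the update, state the main theorem, and illustrate it with a version of the three prisoners problem. In Section 3 we look at what the converse says about particular sets of likelihoods. Section 4 concludes, and the appendix contains the complete proof.

## 2 Updating by sets of likelihoods

Fix a measurable space $(S,\mathcal X)$. All subsets of $S$ that we consider are in $\mathcal X$, and all functions on $S$ are bounded and measurable. We write $\overline A$ for the complement of $A$ and $1_A$ for its indicator. A *charge* is a bounded, finitely additive function $v:\mathcal X\to\mathbb R$, and $v(f)$ denotes $\int f\,dv$. A *probability function* is a nonnegative charge of total mass 1.[1]

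For a set function $g$, let $\Delta_Bg(A)=g(A)-g(A\cap B)$. These operators commute, and

$$\Delta_{A_1}\cdots\Delta_{A_j}g(A)=\sum_{I\subseteq\{1,\dots,j\}}(-1)^{|I|}\,g\Big(A\cap\bigcap_{i\in I}A_i\Big).$$

We call $g$ *$k$-monotone* if $g\ge0$ and all these differences are nonnegative for $1\le j\le k$. It is *$\infty$-monotone* if it is $k$-monotone for every $k$. A *capacity* is a monotone set function $\nu$ with $\nu(\emptyset)=0$ and $\nu(S)=1$. A *belief function* is an $\infty$-monotone capacity. This is equivalent to the usual definition by inclusion–exclusion inequalities. For finite $S$ it is also equivalent to $Bel(A)=\sum_{F\subseteq A}m(F)$, where the *mass function* $m$ is a probability distribution on the nonempty subsets of $S$ [Sha76]. As usual, $Pl(A)=1-Bel(\overline A)$.

Let $\beta$ be 2-monotone with $\beta(\emptyset)=0$. Write $\mathcal P_\beta$ for the set of charges $q\ge\beta$ with $q(S)=\beta(S)$. The *Choquet integral* of $f$ is

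$$\int f\,d\beta=c\,\beta(S)+\int_c^\infty\beta(\{f>s\})\,ds,$$

where $c$ is any lower bound for $f$. We use the following standard fact.

**Proposition 2.1:** ([Sch86]) *If $\beta$ is 2-monotone and $\beta(\emptyset)=0$, then $\int f\,d\beta=\min_{q\in\mathcal P_\beta}q(f)$ for every $f$.*

A *likelihood* is a function $L:S\to[0,1]$. (Bounded densities can be rescaled to this range.) For a 2-monotone capacity $\nu$ and a nonempty set $\Lambda$ of likelihoods, define

$$\nu(A|\Lambda)=\inf\left\{\frac{Pr(L1_A)}{Pr(L)}\;:\;Pr\in\mathcal P_\nu,\ L\in\Lambda,\ Pr(L)>0\right\}.$$

We say that $\nu(\cdot|\Lambda)$ is *defined* if there is at least one such pair $(Pr,L)$. If $Bel(B)>0$, then $Bel(\cdot|\{1_B\})$ is the conditional belief $Bel(\cdot|B)$ of [FH91].

Let $\langle\Lambda\rangle$ be the closure, in the supremum norm, of the convex hull of $\Lambda$. We have $\nu(A|\Lambda)\ge t$ exactly when $Pr(L(1_A-t))\ge0$ for all $Pr\in\mathcal P_\nu$ and $L\in\Lambda$. Hence $\Lambda$ and $\langle\Lambda\rangle$ give the same update. We call $\Lambda$ *rectangular*[2] if $\langle\Lambda\rangle$ is closed under *pasting*, that is,

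$$L1_C+L'1_{\overline C}\in\langle\Lambda\rangle\qquad\text{for all }L,L'\in\langle\Lambda\rangle\text{ and }C\in\mathcal X.$$

The basic example is a *band* $[l,u]=\{L:l\le L\le u\}$, where $l\le u$ are likelihoods. A single likelihood is a band. If $S$ is finite, then $\Lambda$ is rectangular exactly when $\langle\Lambda\rangle$ is a band, since a set closed under pasting is the product of its coordinate projections.

For bands the update has a closed form. Put

$$N(A)=\int_0^1\nu(A\cap\{l>t\})\,dt,\qquad D(A)=1-\int_0^1\nu(A\cup\{u<t\})\,dt.$$

**Theorem 2.2:** *If $\nu$ is a 2-monotone capacity and $\nu(\cdot|[l,u])$ is defined, then*

$$\nu(A|[l,u])=\frac{N(A)}{N(A)+D(A)},$$

*where $0/0$ is read as 1. If $D(A)>0$, the infimum is attained with $L=l1_A+u1_{\overline A}$.*

Apart from the technical setting, this formula is that of [Was90, WK90] when $l=u$, and of [CSHL23] in general. We include the short proof.

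**Proof:** Proposition 2.1 gives $\min Pr(l1_A)=N(A)$, $\max Pr(u1_{\overline A})=D(A)$, and $\min Pr(l1_A-u1_{\overline A})=N(A)-D(A)$, with $Pr$ ranging over $\mathcal P_\nu$. A probability function that attains the third extremum must attain the first two. If $D(A)=0$, every posterior gives $A$ probability 1. If $D(A)>0$, every posterior gives $A$ probability at least $N(A)/(N(A)+D(A))$. Equality holds for the probability function just found and $L=l1_A+u1_{\overline A}$. ∎

A state $z$ is *sure* for $\Lambda$ if $\{z\}\in\mathcal X$ and $L(z)=1$ for all $L\in\Lambda$. When we condition on an event $B$ in a finite space, the sure states are the members of $B$. We can now state the main result.

**Theorem 2.3:** *Let $2\le k\le\infty$, and let $\Lambda$ be a nonempty set of likelihoods.*

*(a) If $\Lambda$ is rectangular, then $\nu(\cdot|\Lambda)$ is a $k$-monotone capacity for every $k$-monotone capacity $\nu$ for which it is defined. In particular, belief functions are updated to belief functions.*

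*(b) Suppose that $\Lambda$ has at least two sure states, and at least three if $k=2$. If $Bel(\cdot|\Lambda)$ is $k$-monotone for every belief function $Bel$ that gives positive belief to some sure state, then $\Lambda$ is rectangular.*

*(c) For every $k$, part (b) becomes false if the required number of sure states is lowered by one.*

Thus, given enough sure states, $\Lambda$ preserves $k$-monotonicity if and only if it is rectangular. For the priors used in (b), $Pr(L)$ is bounded away from 0, so the converse does not depend on how null evidence is treated.

The theorem of [FH91, Jaf92] is the case $k=\infty$, $\Lambda=\{1_B\}$ of (a), and that of [SW92] is the case $\Lambda=\{1_B\}$. The case $k=2$ for bands is the statement from [CSHL23] mentioned in the introduction; the argument given there uses the membership of a pasted likelihood in $\Lambda$. A precise prior and a band produce a density ratio class in the sense of [DH81]; see [MMD20] for the monotonicity properties of the constant-ratio case. To our knowledge, (a) is new for general priors and likelihoods at every order $k\ge3$, including $k=\infty$, even when $\Lambda$ is a single likelihood. We know of no earlier version of (b) or (c).

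One might try to deduce (a) by adding the observation to the state space and then conditioning on an event. The difficulty is that the joint lower envelope need not be even 2-monotone. Let $S=\{1,2\}$, allow every prior, and let the observation be *yes* or *no* with probability $1/2$ in each state. The events $\{(1,yes),(2,yes)\}$ and $\{(1,yes),(2,no)\}$ both have lower probability $1/2$. So does their union, while their intersection has lower probability 0.

**Example:** One of three prisoners $a,b,c$ has been pardoned. Prisoner $a$ asks the jailer to name one of the other two who has not been, and the jailer names $b$. Let the state be the pardoned prisoner. If the jailer is truthful but his strategy is unknown, the likelihood of his answer ranges over the band with $l=(0,0,1)$ and $u=(1,0,1)$. With the uniform prior, Theorem 2.2 gives the interval $[0,1/2]$ for $a$'s pardon, as in [FH91].

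Now suppose that $a$ is unsure whether the lottery was fair, and puts mass $1/4$ on each prisoner and $1/4$ on $S$. He thinks that the jailer's preferences are moderate, but that the jailer may lie if $b$ was pardoned. He takes $l=(1/4,0,1)$ and $u=(3/4,1/4,1)$. Then we obtain:

| $A$ | $\{a\}$ | $\{b\}$ | $\{c\}$ | $\{a,b\}$ | $\{a,c\}$ | $\{b,c\}$ | $S$ |
|---|---|---|---|---|---|---|---|
| $16N(A)$ | 1 | 0 | 4 | 1 | 5 | 4 | 5 |
| $16D(A)$ | 9 | 11 | 7 | 8 | 2 | 6 | 0 |
| new belief | 1/10 | 0 | 4/11 | 1/9 | 5/7 | 2/5 | 1 |
| new mass | 1/10 | 0 | 4/11 | 1/90 | 193/770 | 2/55 | 1651/6930 |

The interval for $a$'s pardon is now $[1/10,3/5]$, and all the masses are nonnegative. ∎

A set-valued version of rejection sampling explains where these masses come from. Let $S$ be finite, let $Bel$ have mass function $m$, and assume $N(S)>0$. In independent rounds, draw a set $F_i$ according to $m$ and, independently, a number $t_i$ uniformly from $[0,1]$. Think of a state $x\in F_i$ as accepted if $L(x)\ge t_i$. Record the set

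$$X_i=F_i\cap\{u\ge t_i\}$$

of states that might be accepted. Stop after the first round in which $F_i\subseteq\{l>t_i\}$, so that acceptance is guaranteed. Let $X$ be the union of the recorded sets.

In any round, the probability that $X_i\subseteq A$ is $1-D(A)$. The probability that $X_i\subseteq A$ and we stop is $N(A)$. So the probability that $X\subseteq A$ is

$$\sum_{n\ge0}\big(1-D(A)-N(A)\big)^nN(A)=\frac{N(A)}{N(A)+D(A)}.$$

The updated mass function is therefore the distribution of $X$. For $l=u=1_B$, where the masses were determined by Jaffray [Jaf92], this is a short proof of the theorem of [FH91]. In that case the first nonempty $X_i$ is distributed according to Dempster's conditional mass function. Since it is contained in $X$, Dempster's conditional belief is always at least $Bel(\cdot|B)$.

---

[1] The axioms for belief functions involve only finitely many sets at a time, and Proposition 2.1 in this generality needs finitely additive probabilities. For bands, our proof of Theorem 2.3(a) uses only the formula of Theorem 2.2. It therefore also applies in countably additive settings where that formula holds.

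[2] The word is borrowed from the analogous pasting condition on sets of priors in [ES03].

## 3 Belief functions and sets of likelihoods

Nonrectangular sets arise whenever one unknown quantity governs the likelihood in several states. Let $S=\{y,y',z,z'\}$. Suppose that an alarm always rings in states $z$ and $z'$, and rings with the same unknown probability in $y$ and $y'$. Starting from the uniform prior, the updated lower envelope $Q$ satisfies

$$Q(\{z\})=1/4,\qquad Q(\{z,y\})=Q(\{z,y'\})=Q(\{z,y,y'\})=1/2,$$

so it is not 2-monotone. If the two false alarm rates may vary separately, then the likelihoods form a band, and every belief function is updated to a belief function. Theorem 2.3(b) says that in this example *any* link between the two rates that survives taking the closed convex hull causes a failure for some prior.

The converse has content even when all likelihoods are indicators. Suppose that an agent knows only that the right event to condition on belongs to a family $\mathcal B$.

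**Corollary 3.1:** *Let $S$ be finite, and let $\mathcal B$ be a nonempty family of subsets whose intersection $B_0$ has at least two elements. Then $\min_{B\in\mathcal B}Bel(\cdot|B)$ is a belief function for every $Bel$ with $Bel(B_0)>0$ if and only if $\mathcal B$ contains every set between $B_0$ and $\bigcup\mathcal B$.*

**Proof:** Apply Theorem 2.3 to $\Lambda=\{1_B:B\in\mathcal B\}$. If $\langle\Lambda\rangle$ is a band, it must be $[1_{B_0},1_{\bigcup\mathcal B}]$. This band is the convex hull of the indicators it contains. An indicator lies in $\langle\Lambda\rangle$ only if it lies in $\Lambda$, since it is an extreme point of $[0,1]^S$. ∎

Theorem 2.3 also characterizes rectangularity when there are no sure states. Say that $\Lambda$ *preserves belief functions* if $Bel(\cdot|\Lambda)$ is a belief function whenever it is defined. For a likelihood $w$, the set $w\Lambda=\{wL:L\in\Lambda\}$ describes the original observation together with a conditionally independent one of likelihood $w$.

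**Corollary 3.2:** *Let $\Lambda$ be a nonempty set of likelihoods.*

1. *Form $\Lambda^+$ by adding two new states to $S$ and extending each $L\in\Lambda$ by the value 1. Then $\Lambda$ is rectangular if and only if $\Lambda^+$ preserves belief functions.*
2. *Suppose that two states $z,z'$, with measurable singletons, have known positive likelihoods: $L(z)=a$ and $L(z')=b$ for all $L\in\Lambda$. Then $\Lambda$ is rectangular if and only if $w\Lambda$ preserves belief functions for every likelihood $w$.*

**Proof:** Part 1 holds because $\Lambda^+$ is rectangular exactly when $\Lambda$ is.

For part 2, $\langle w\Lambda\rangle$ is the closure of $w\langle\Lambda\rangle$, so $w\Lambda$ is rectangular if $\Lambda$ is. Conversely, let $c=\min(a,b)$, and let $w$ equal $c/a$ at $z$, $c/b$ at $z'$, and $c$ elsewhere. Then $w\Lambda=c\Lambda'$, where $\Lambda'$ is obtained from $\Lambda$ by changing the values at $z$ and $z'$ to 1. The sets $c\Lambda'$ and $\Lambda'$ give the same update, so $\Lambda'$ is rectangular by Theorem 2.3(b). Finally, $\Lambda$ is a translate of $\Lambda'$ by a fixed function, and translation preserves rectangularity. ∎

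## 4 Conclusions

The closure of belief functions under conditioning does not depend on the evidence being an event, or on its likelihood being known. It holds, at every order of monotonicity, for all rectangular sets of likelihoods. An agent who makes several conditionally independent observations with bands $[l_i,u_i]$ can update once by $[\prod_i l_i,\prod_i u_i]$, and obtains a belief function that does not depend on the order of the observations.

Given two sure states, any other set of likelihoods takes some belief function out of the class. The agent must then use a more general representation or settle for an approximation. With fewer sure states there are exceptional sets, as Theorem 2.3(c) shows. We have not classified them, although by Corollary 3.2 none of them still preserves belief functions once two sure states are added.

## Appendix: Proof of Theorem 2.3

We use three elementary facts. First, nonnegative linear combinations, integrals and pointwise limits of $k$-monotone functions are $k$-monotone. Second, a nonnegative charge $q$ is $\infty$-monotone, since $\Delta_{A_1}\cdots\Delta_{A_j}q(A)=q(A\setminus\bigcup_iA_i)$. Third, if $\varphi:\mathcal X\to\mathcal X$ preserves intersections of pairs of sets, then $\Delta_B(g\circ\varphi)=(\Delta_{\varphi(B)}g)\circ\varphi$. Hence $g\circ\varphi$ is $k$-monotone whenever $g$ is.

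### Part (a)

It suffices to treat finite $k$. Clearly $\nu(\cdot|\Lambda)$ is a capacity. The idea of using a product rule for differences comes from [SW92].

**Lemma A.1:** *Suppose that $N$, $M$ and $Q$ are $k$-monotone, that $H=M-N$ is $(k-1)$-monotone, and that $Q\le1$. Then $N+QH$ is $k$-monotone.*

**Proof:** We have $\Delta_B(QH)(A)=Q(A)\,\Delta_BH(A)+\Delta_BQ(A)\,H(A\cap B)$. Fix $A_1,\dots,A_j$ with $1\le j\le k$, and let $J=\{1,\dots,j\}$. For $I\subseteq J$, write $\Delta_I=\prod_{i\in I}\Delta_{A_i}$ and $A_I=A\cap\bigcap_{i\in I}A_i$. Iterating the product rule gives

$$\Delta_J(QH)(A)=\sum_{I\subseteq J}\Delta_IQ(A)\;\Delta_{J\setminus I}H(A_I).$$

Each term with $I\ne\emptyset$ is nonnegative, since $|J\setminus I|\le k-1$. Therefore

$$\Delta_J(N+QH)(A)\ge\Delta_JN(A)+Q(A)\Delta_JH(A)=(1-Q(A))\Delta_JN(A)+Q(A)\Delta_JM(A)\ge0.\quad∎$$

Suppose first that $\Lambda=[l,u]$. Take $N$ and $D$ as in Section 2, and let $M=1-D$ and $H=M-N$. Put $B_t=\{l>t\}$ and $U_t=\{u<t\}$. The maps $A\mapsto A\cap B_t$ and $A\mapsto A\cup U_t$ preserve intersections, so $N$ and $M$ are $k$-monotone. Since $l\le u$, the sets $B_t$ and $U_t$ are disjoint, and so $(A\cup U_t)\cap B_t=A\cap B_t$. Hence

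$$H(A)=\int_0^1(\Delta_{B_t}\nu)(A\cup U_t)\,dt.$$

Each $\Delta_{B_t}\nu$ is $(k-1)$-monotone, and therefore so is $H$.

Let $Q_0$ be the constant 1, and let

$$Q_{n+1}=N+Q_nH=(1-Q_n)N+Q_nM.$$

By induction and Lemma A.1, each $Q_n$ takes values in $[0,1]$ and is $k$-monotone. If $H(A)<1$, then $Q_n(A)$ converges to $N(A)/(1-H(A))=N(A)/(N(A)+D(A))$. If $H(A)=1$, then $N(A)=D(A)=0$ and $Q_n(A)=1$ for all $n$. By Theorem 2.2, the limit is $\nu(A|[l,u])$ in both cases. This proves (a) for bands.

Now let $\Lambda$ be any rectangular set. We may assume that $\Lambda=\langle\Lambda\rangle$. Pasting along $\{L\le L'\}$ shows that $\Lambda$ contains the pointwise minimum and maximum of any two of its members. Consider the bands $[l,u]$ with $l,u\in\Lambda$ for which $\nu(\cdot|[l,u])$ is defined. They are directed by inclusion. They also cover $\Lambda$: if $L_0\in\Lambda$ has $Pr(L_0)>0$ for some $Pr\in\mathcal P_\nu$, then each $L\in\Lambda$ lies in $[\min(L,L_0),\max(L,L_0)]$.

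For each of these bands, Theorem 2.2 shows that $\nu(A|[l,u])$ either equals 1 or is attained with the likelihood $l1_A+u1_{\overline A}$, which is in $\Lambda$. So $\nu(A|[l,u])\ge\nu(A|\Lambda)$. It follows that the functions $\nu(\cdot|[l,u])$ form a decreasing net with pointwise limit $\nu(\cdot|\Lambda)$. The limit is therefore $k$-monotone. ∎

### Part (b)

Choose a set $Z$ of sure states, with $Z=\{z_0,z_1\}$ if $k\ge3$ and $Z=\{z_0,z_1,z_2\}$ if $k=2$. Let $T=S\setminus Z$. For a charge $v$, put

$$\tau(v)=\inf_{L\in\Lambda}v(L)=\inf_{L\in\langle\Lambda\rangle}v(L).$$

The function $\tau$ is positively homogeneous and superadditive, and it is continuous in the total variation norm. We shall show that it is additive on charges concentrated on disjoint sets, and then deduce rectangularity by separation. We get information about $\tau$ from priors that are almost concentrated on $Z$.

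**Lemma A.2:** *Assume the hypothesis of (b). Let $p$ be a probability function concentrated on $Z$, and let $\beta$ be $\infty$-monotone with $\beta(\emptyset)=0$. Put*

$$G(A)=\inf_{L\in\Lambda}\int L\,(1_A-p(A))\,d\beta.$$

*If $2\le j\le k$ and $A,E_1,\dots,E_j$ are pairwise disjoint, then*

$$\sum_{I\subseteq\{1,\dots,j\}}(-1)^{j-|I|}\,G\Big(A\cup\bigcup_{i\in I}E_i\Big)\ge0.\tag{1}$$

**Proof:** For $\varepsilon>0$, let $Bel_\varepsilon=(p+\varepsilon\beta)/(1+\varepsilon\beta(S))$. This is a belief function that gives positive belief to a sure state. The members of $\mathcal P_{Bel_\varepsilon}$ are exactly the functions $(p+\varepsilon q)/(1+\varepsilon\beta(S))$ with $q\in\mathcal P_\beta$. Since $L=1$ on $Z$, the corresponding posterior probability of a set $C$ is

$$\frac{p(C)+\varepsilon q(L1_C)}{1+\varepsilon q(L)}=p(C)+\frac{\varepsilon\,q\big(L(1_C-p(C))\big)}{1+\varepsilon q(L)}.$$

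Replacing the last denominator by 1 changes the value by at most $\varepsilon^2\beta(S)^2$. Taking the infimum over $q$ and $L$, and using Proposition 2.1, we get

$$Bel_\varepsilon(C|\Lambda)=p(C)+\varepsilon G(C)+O(\varepsilon^2).$$

The sum in (1) is $\Delta_{\overline{E_1}}\cdots\Delta_{\overline{E_j}}G$, evaluated at $A\cup E_1\cup\dots\cup E_j$. The same difference of $Bel_\varepsilon(\cdot|\Lambda)$ is nonnegative by hypothesis. The same difference of $p$ is 0, since $p$ is additive and $j\ge2$. Divide by $\varepsilon$ and let $\varepsilon\to0$. ∎

We next describe the functions $\beta$ to be used. For a nonnegative charge $q$ concentrated on $T$ and a state $z\in Z$, define

$$q^z(A)=\begin{cases}q(A)&\text{if }z\in A,\\0&\text{otherwise.}\end{cases}$$

(On a finite space, $q^z$ puts mass $q(\{x\})$ on each pair $\{x,z\}$.) The map that fixes the sets containing $z$ and sends all others to $\emptyset$ preserves intersections, so $q^z$ is $\infty$-monotone.

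For $t\in[0,1]$ and $L\in\Lambda$, the function $f=L(1_A-t)$ takes values in $[-t,1-t]$. If $z\in A$, then $f(z)=1-t$, so every nonempty set $\{f>s\}$ contains $z$. If $z\notin A$, then $f(z)=-t$, so no set $\{f>s\}$ with $s\ge-t$ contains $z$. Consequently,

$$\int L(1_A-t)\,dq^z=\begin{cases}q\big(L(1_A-t)\big)&\text{if }z\in A,\\-t\,q(S)&\text{if }z\notin A.\end{cases}\tag{2}$$

The Choquet integral is additive in $\beta$, so (2) lets us compute $G$ whenever $\beta$ is a sum of nonnegative charges and functions of the form $q^z$.

**Lemma A.3:** *Assume the hypothesis of (b). Let $q$ and $r$ be nonnegative charges concentrated on disjoint subsets $E$ and $F$ of $T$, respectively. Then*

**A.** $\tau(-q-r)=\tau(-q)+\tau(-r)$,

**B.** $\tau(q+r)=\tau(q)+\tau(r)$,

**C.** $\tau(q-r)=\tau(q)+\tau(-r)$.

**Proof:** In each case "$\ge$" holds by superadditivity. Write $\delta_z$ for the point mass at $z$.

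For (A), apply Lemma A.2 with $p=\delta_{z_0}$, $\beta=q^{z_1}+r$, $A=\{z_0\}$, $E_1=\{z_1\}$ and $E_2=F$. All four sets in (1) have $p$-probability 1. By (2),

$$\begin{aligned}G(A)&=\tau(-r)-q(S),&G(A\cup E_1)&=\tau(-q-r),\\G(A\cup E_2)&=-q(S),&G(A\cup E_1\cup E_2)&=\tau(-q).\end{aligned}$$

So (1) reads $\tau(-q)+\tau(-r)\ge\tau(-q-r)$, which proves (A). For (B) and (C) we distinguish two cases.

*Case 1: $k\ge3$.* Take $p=(\delta_{z_0}+\delta_{z_1})/2$ and $\beta=q+r$. For $Y\subseteq Z$ and $t=p(Y)$, the quantity $G(Y\cup E\cup F)-G(Y\cup E)-G(Y\cup F)+G(Y)$ equals

$$d(t)=\tau\big((1-t)(q+r)\big)-\tau\big((1-t)q-tr\big)-\tau\big((1-t)r-tq\big)+\tau\big(-t(q+r)\big).$$

Apply (1) with $(A;E_1,\dots,E_j)$ equal, in turn, to $(\emptyset;E,F)$, $(\emptyset;E,F,\{z_0\})$ and $(\{z_0\};E,F,\{z_1\})$. This gives

$$0\le d(0)\le d(1/2)\le d(1).$$

By (A), $d(1)=0$. Hence $d(0)=0$, which is (B), and $d(1/2)=0$. Using (A) and (B), the last equation becomes

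$$\tau(q-r)+\tau(r-q)=\big[\tau(q)+\tau(-r)\big]+\big[\tau(r)+\tau(-q)\big].$$

Each term on the left is at least the corresponding bracket on the right, so it equals that bracket. This proves (C).

*Case 2: $k=2$.* For $s>0$, take $p=\delta_{z_0}$, $\beta=q+s\,r^{z_1}+s\,r^{z_2}$, $A=E\cup F$, $E_1=\{z_1\}$ and $E_2=\{z_2\}$. All four sets in (1) have $p$-probability 0, and (1) reads

$$\tau(q+2sr)-2\tau(q+sr)+\tau(q)\ge0.$$

Thus $h(s)=(\tau(q+sr)-\tau(q))/s$ satisfies $h(s)\le h(2s)$. By homogeneity and continuity, $h(s)\to\tau(r)$ as $s\to\infty$. Hence $h(1)\le\tau(r)$, which proves (B).

Next take $p=(\delta_{z_0}+\delta_{z_1})/2$, $\beta=2(q^{z_2}+r)$, $A=\{z_0\}\cup E$, $E_1=\{z_2\}$ and $E_2=F$. All four sets have $p$-probability $1/2$, and

$$\begin{aligned}G(A)&=\tau(-r)-q(S),&G(A\cup E_1)&=\tau(q-r),\\G(A\cup E_2)&=\tau(r)-q(S),&G(A\cup E_1\cup E_2)&=\tau(q+r).\end{aligned}$$

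So (1) gives $\tau(q-r)\le\tau(q+r)-\tau(r)+\tau(-r)$. Together with (B), this proves (C). ∎

Write $v_C$ for the charge $A\mapsto v(A\cap C)$. We claim that, for every charge $v$ and every set $C$,

$$\tau(v)\le\tau(v_C)+\tau(v_{\overline C}).\tag{3}$$

Since $\tau(v)=v(Z)+\tau(v_T)$ for every $v$, we may assume that $v$ is concentrated on $T$. Suppose first that $v=q-r$, with $q$ and $r$ as in Lemma A.3. That lemma and superadditivity give

$$\tau(v)=\tau(q_C)+\tau(q_{\overline C})+\tau(-r_C)+\tau(-r_{\overline C})\le\tau(v_C)+\tau(v_{\overline C}).$$

For general $v$, take the Jordan decomposition $v=v^+-v^-$, where $v^+(S)=\sup_Av(A)$. Given $\eta>0$, choose $E\subseteq T$ with $v(E)>v^+(S)-\eta$, and let $F=T\setminus E$. Then $v^+(F)+v^-(E)<\eta$. So $v$ is within $\eta$, in total variation, of the charge $(v^+)_E-(v^-)_F$, for which (3) holds. By continuity, (3) holds for $v$.

Finally, let $L,L'\in\langle\Lambda\rangle$ and $L''=L1_C+L'1_{\overline C}$. By (3), every charge $v$ satisfies

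$$v(L'')=v_C(L)+v_{\overline C}(L')\ge\tau(v_C)+\tau(v_{\overline C})\ge\tau(v).$$

Every continuous linear functional on the space of bounded measurable functions, with the supremum norm, is integration against a charge [DS58, IV.5.1]. So no such functional strictly separates $L''$ from the closed convex set $\langle\Lambda\rangle$. By the Hahn–Banach theorem, $L''\in\langle\Lambda\rangle$. Thus $\Lambda$ is rectangular. ∎

### Part (c)

In this part we omit braces and commas from small sets, writing $zy$ for $\{z,y\}$.

*One sure state is not enough, for any $k$.* Let $S=\{z,y,y'\}$ and $\Lambda=\{1_z,1_{zy},1_{zy'}\}$. Every $L\in\langle\Lambda\rangle$ has $L(y)+L(y')\le1$, while pasting produces $1_S$. So $\Lambda$ is not rectangular.

Suppose that $Bel(z)>0$, and put $c_x=Bel(z|zx)$ for $x\in\{y,y'\}$. If $z\notin A$, then $Bel(A|\Lambda)=0$. If $z\in A\ne S$, then $Bel(A|\Lambda)=\min_{x\notin A}c_x$. Assume by symmetry that $c_y\le c_{y'}$. Then $Bel(\cdot|\Lambda)$ is the belief function with masses $c_y$, $c_{y'}-c_y$ and $1-c_{y'}$ on $z$, $zy$ and $S$.

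*Two sure states are not enough for $k=2$.* Let $S=\{y,y',z,z'\}$ and $\Lambda=\{1_S,1_{yzz'},1_{y'zz'}\}$. Every $L\in\langle\Lambda\rangle$ has $L(y)+L(y')\ge1$, while pasting produces $1_{zz'}$. So $\Lambda$ is not rectangular.

Suppose that $Bel(zz')>0$, and let $Q=Bel(\cdot|\Lambda)$. Since $S$ is finite and $Q$ is monotone, $Q$ is 2-monotone provided that

$$Q(A\cup ij)+Q(A)\ge Q(A\cup i)+Q(A\cup j)\tag{4}$$

for all $A$ and all distinct states $i,j\notin A$. If $|A|=0$, then (4) is the superadditivity of a lower envelope. If $|A|=2$, it is the subadditivity of the corresponding upper envelope.

Let $|A|=1$, and put $Q'=Bel(\cdot|[1_{zz'},1_S])$. This is a belief function by (a), and $Q\ge Q'$. By Theorem 2.2, $Q$ and $Q'$ agree on every set that does not contain both $y$ and $y'$, since the likelihood named there then belongs to $\Lambda$. So (4) follows from the same inequality for $Q'$, unless $A\cup i$ or $A\cup j$ is $yy'$. By symmetry, it remains only to prove that

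$$Q(yy'z)\ge Q(yy')+Q(yz).\tag{5}$$

Choose $x\in\{y,y'\}$ to minimize $Bel(xz)$, and let $n=Bel(xz)+Pl(z')$. Then $n\ge Bel(z)+Pl(z')\ge Bel(zz')>0$. Applying Theorem 2.2 to each member of $\Lambda$, we get

$$Q(yy'z)=\frac{Bel(xz)}{n},\qquad Q(yy')\le\frac{Bel(x)}{Bel(x)+Pl(zz')},\qquad Q(yz)\le\frac{Bel(z)}{Bel(z)+Pl(y'z')}.$$

The last two denominators are at least $n$. Indeed, 2-monotonicity of $Bel$ and the choice of $x$ give

$$\begin{aligned}Pl(zz')-Pl(z')&=Bel(yy'z)-Bel(yy')\ge Bel(xz)-Bel(x),\\Pl(y'z')-Pl(z')&=Bel(yy'z)-Bel(yz)\ge Bel(y'z)-Bel(z)\ge Bel(xz)-Bel(z).\end{aligned}$$

Since $Bel(x)+Bel(z)\le Bel(xz)$, inequality (5) follows. This completes the proof of Theorem 2.3. ∎
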